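# The Price of Unobserved Costs in Shortest Path Interdiction with Path-Only Feedback

Claude

*Autonomous unpublished manuscript*

We consider an interdictor who repeatedly blocks arcs of a network with random costs and sees only the evader's route. Borrero, Sauré, and Vidal-Romero bound the regret of consistent policies from below by $\kappa^*\log T$, obtain logarithmic regret on identifiable instances with a policy tuned to the unknown cost distribution, and ask for an adaptive policy that attains $\kappa^*$ without identifying that distribution. We show that no such policy exists in general, and we determine exactly what can be attained. Subject to a mild definability condition, a function bounds the logarithmic regret coefficient of a single consistent policy on a learnable model class if and only if it satisfies a Jensen-type inequality over observationally equivalent distributions. The policy behind this result needs no horizon, instance-dependent tuning, identifiability, or unique optimal action. It is exactly optimal whenever the path distributions determine the optimality gaps. If the gaps instead range over a $d$-dimensional set and vary by a factor of at most $\gamma$, its regret is within a factor $(1+d\gamma)/(1+d)$ of the pointwise optimum. Parallel-arc networks show that this factor is best possible for every $d$ and $\gamma$.

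*Key words:* network interdiction, partial monitoring, asymptotic optimality, partial identification

## 1. Introduction

**Motivation and Objective.** An interdictor who observes only routes must sometimes choose a poor blockade because of what it reveals. Since realized costs stay hidden, the interdictor may never learn how much this probe has cost. Two probes can reveal the same information, while the identity of the cheaper one depends on a feature of the environment that no action reveals. Our objective is to quantify the resulting loss.

**Model and Research Question.** We use the model of Borrero, Sauré, and Vidal-Romero, henceforth BSV. Their Theorem 1 and Corollary 1 show that a consistent policy has regret at least $(\kappa^*(p)-o(1))\log T$ under the cost law $p$. Their Theorem 2 gives $O(\log T)$ regret if the whole law is identifiable and an exploration multiplier exceeds a threshold that depends on $p$. They leave open whether an adaptive policy can attain $\kappa^*$ without identifying the law. We answer a broader question: which functions of $p$ can bound the coefficient of $\log T$ in the regret of one consistent policy?

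**Main Contributions.** We make three contributions, which Table 1 places next to earlier results.

First, we characterize the achievable regret profiles (Theorem 1). We introduce a constant $\kappa^\sharp\ge\kappa^*$, equal to $\kappa^*$ when the optimal action is unique and consistent learning is possible. A profile $f$ is achievable exactly when
$$\kappa^\sharp\Big(\sum_i v_ip^i\Big)\le\sum_i v_if(p^i)$$
for all mixtures of observationally equivalent laws $p^i$.

Second, we construct a policy that meets any such profile (Proposition 3). In the setting of Theorem 2 of BSV, it attains the optimal constant at every law without knowledge of that law. This includes boundary laws and laws with several optimal actions or several optimal exploration allocations.

Third, we find the sharp price of not observing costs (Theorem 2). The best general guarantee is $(1+d\gamma)/(1+d)$ times the pointwise optimum. In particular, on networks with six arcs and three scenarios, no universal multiple of $\kappa^*$ is attainable.

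**Table 1** Coefficients of $\log T$ in regret.

| Setting | Coefficient | Source |
|---|---|---|
| Any consistent policy | At least $\kappa^*$ | BSV |
| Identifiable law, tuning depends on $p$ | Finite | BSV |
| Identifiable gaps, unique optimum, regularity | $\kappa^*$ | Komiyama et al. (2015) |
| Identifiable gaps | $\kappa^\sharp$ at every law, optimal | Corollary 1 |
| Any learnable, definable class | Exact characterization | Theorem 1 |
| Gaps determined up to a factor $\gamma$ | $\frac{1+d\gamma}{1+d}\kappa^\sharp$, factor sharp | Theorem 2 |

**Main Takeaways.** Knowing which blockade is best and knowing which probe is cheapest are separate requirements. The first makes consistent learning possible. Without the second, the interdictor must hedge among probes, and the cost of hedging appears in the leading term of regret.

**Organization of the Manuscript.** Sections 2 and 3 cover earlier work and the model. Section 4 sharpens the lower bound, Section 5 presents the characterization and the policy, and Section 6 derives the sharp factor. Section 7 concludes. Proofs are collected in the Electronic Companion.

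**Notation.** We write $\Delta^{m-1}$ for the probability simplex in $\mathbb R^m$, $D(\cdot\|\cdot)$ for relative entropy, and $\|\cdot\|$ for the maximum norm. We set $\inf\emptyset=+\infty$.

## 2. Literature Review

**Sequential Interdiction.** Borrero et al. (2016) introduced sequential shortest path interdiction with unknown deterministic costs. Borrero et al. (2025) treat random costs that are observed along the evader's path. The path-only model is due to BSV, who also show that posterior sampling and value optimism can have linear regret in it.

**Asymptotically Optimal Learning.** Lower bounds of the form $\kappa^*\log T$ go back to Lai and Robbins (1985) and Graves and Lai (1997). Combes et al. (2017), Dong and Ma (2023), Wagenmaker and Foster (2023), and Van Parys and Golrezaei (2024) match or approach such bounds under various regularity conditions. Rewards are observed in those models, so indistinguishable environments have the same gaps and the conflict studied here cannot occur. Xu et al. (2026) study a Graves–Lai region of regret vectors for matching bandits at a fixed instance. Our trade-off is instead between different instances.

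**Partial Monitoring.** The closest work is Komiyama et al. (2015). Their PM-DMED-Hinge policy is asymptotically optimal for finite stochastic partial monitoring, which includes path-only interdiction over the full simplex. They assume that the payoff difference of every pair of actions is identifiable, that the optimal action and the optimal allocation are unique, and that a closure condition holds. They also point out that extra sampling may be needed to find the cheapest informative action. We remove all of these assumptions, and in particular treat the case in which no sampling can find that action. The minimax classification (Bartók et al. 2014, Lattimore and Szepesvári 2020) does not detect this case, because it concerns rates and only requires comparisons between actions that can be optimal.

**Borrowed Techniques.** Our policy follows the estimate, test, and commit design of Lattimore and Szepesvári (2017) and Dong and Ma (2023). Assigning each correct answer its own set of alternatives, and keeping to one answer, comes from work on pure exploration by Degenne and Koolen (2019). Estimating over growing compact sets is an idea from consistent hypothesis testing (Dembo and Peres 1994).

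## 3. Model Formulation

**Model Primitives.** The action set $\mathcal B$ consists of the sets of at most $K$ arcs of a directed network, none of which disconnects the source from the sink. In period $t$ the leader blocks $B^t\in\mathcal B$. A cost vector is then drawn, independently of the past, from $m$ known scenarios according to an unknown law $p$ in a known nonempty class $\mathcal M\subseteq\Delta^{m-1}$. The evader takes a shortest remaining path $S^t$ under a fixed tie-breaking rule, and the leader sees only $S^t$.

Let $\mathcal S_B$ be the set of paths that can occur under $B$. Let $P_B(p)$ be the law of the path and $\mu_B(p)$ its expected cost. Both are linear in $p$. The gap of $B$ is $\Delta_B(p):=\max_{B'}\mu_{B'}(p)-\mu_B(p)$, and $\mathcal B^*(p)$ is the set of actions with zero gap.

**Policies and Regret.** A policy $\pi$ may be randomized and does not know the horizon. If $\tau(B,T)$ counts the plays of $B$ through period $T$, regret is
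$$\mathcal R^\pi(T,p)=\sum_B\Delta_B(p)\,\mathbb E_p^\pi[\tau(B,T)].$$
The policy is *consistent* if $\mathcal R^\pi(T,p)=o(T^\alpha)$ for all $p\in\mathcal M$ and $\alpha>0$. A profile $f:\mathcal M\to[0,+\infty]$ is *achievable* if some consistent policy satisfies
$$\limsup_{T\to\infty}\frac{\mathcal R^\pi(T,p)}{\log T}\le f(p)\qquad\text{for every }p\in\mathcal M.$$

**Observational Equivalence.** The *signature* of $p$ is $y(p):=(P_B(p))_{B\in\mathcal B}$. For $y\in\mathcal Y:=y(\mathcal M)$, define the equivalence class and the information numbers
$$\mathcal M[y]:=\{p\in\mathcal M:y(p)=y\},\qquad I_B(y,q):=D(y_B\|P_B(q)).$$
Under a given policy, all members of $\mathcal M[y]$ induce the same law $\mathbb P_y$ of the observable history. We call $\mathcal M$ *learnable* if each equivalence class has an action that is optimal at all of its members. We write $d(y)$ for the affine dimension of the set of gap vectors $\{(\Delta_B(p))_B:p\in\mathcal M[y]\}$.

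**The Known Lower Bound.** For $p\in\mathcal M[y]$, let $\mathcal Q(p)$ consist of the laws $q\in\mathcal M\setminus\mathcal M[y]$ such that $\mathcal B^*(q)\cap\mathcal B^*(p)=\emptyset$, all $I_B(y,q)$ are finite, and $I_B(y,q)=0$ for $B\in\mathcal B^*(p)$. Write $g_x(p):=\sum_Bx_B\Delta_B(p)$ for the cost of an allocation $x\in\mathbb R_+^{\mathcal B}$. The constant of BSV is
$$\kappa^*(p):=\inf\Big\{g_x(p):x\ge0,\ \sum_Bx_BI_B(y,q)\ge1\ \ \forall q\in\mathcal Q(p)\Big\}.\tag{1}$$

**Definability.** A set or function is *definable* if it is described by a first-order formula over the reals that uses real constants, $+$, $\times$, $<$, and $\exp$. An extended-valued function is definable if its restriction to the set where it is finite is definable. Polytopes, finite sets, and semialgebraic sets are definable. If $\mathcal M$ is definable, then so are $\kappa^*$, $d$, and the functions $\kappa^\sharp$ and $\gamma$ introduced below, since their definitions are such formulas. We do not require $\mathcal M$ to be closed or convex.

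## 4. A Sharper Lower Bound on Path-Feedback Regret

A policy that mostly plays an action $C$ must rule out every law under which $C$ is suboptimal. This includes laws that favor an action tied with $C$, which (1) omits.

Fix $y\in\mathcal Y$ and a set $\mathcal F\subseteq\mathcal B$ of *free* actions, whose play counts will not be restricted. For $C\in\mathcal F$, define
$$\begin{aligned}
\mathcal Q_C(y,\mathcal F)&:=\{q\in\mathcal M: C\notin\mathcal B^*(q),\ I_B(y,q)=0\ \forall B\in\mathcal F,\ I_B(y,q)<\infty\ \forall B\in\mathcal B\},\\
\mathcal X_C(y,\mathcal F)&:=\Big\{x\in\mathbb R_+^{\mathcal B}:x_B=0\ \forall B\in\mathcal F,\ \ \sum_Bx_BI_B(y,q)\ge1\ \ \forall q\in\mathcal Q_C(y,\mathcal F)\Big\}.
\end{aligned}$$
Because a policy can choose $C$ at random, the relevant set of allocations and the associated constant are
$$\mathcal X(y,\mathcal F):=\operatorname{conv}\bigcup_{C\in\mathcal F}\mathcal X_C(y,\mathcal F),\qquad
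\kappa^\sharp(p):=\inf\{g_x(p):x\in\mathcal X(y(p),\mathcal B^*(p))\}.\tag{2}$$
Formula (2) defines $\kappa^\sharp(p)$ for every $p\in\Delta^{m-1}$ with $y(p)\in\mathcal Y$. In particular, it covers mixtures of equivalent laws even if they fall outside $\mathcal M$.

PROPOSITION 1 **(Limiting Allocations).** *Let $\pi$ be consistent, $y\in\mathcal Y$, and $\mathcal F\subseteq\mathcal B$. Suppose that $T_n\to\infty$ and $\mathbb E_y[\tau(B,T_n)]/\log T_n\to x_B<\infty$ for each $B\notin\mathcal F$. Set $x_B=0$ for $B\in\mathcal F$. Then $x\in\mathcal X(y,\mathcal F)$. Consequently,*
$$\liminf_{T\to\infty}\frac{\mathcal R^\pi(T,p)}{\log T}\ge\kappa^\sharp(p)\qquad\text{for every }p\in\mathcal M.$$

To compare the two constants, call $C\in\mathcal B^*(p)$ *leading* if it maximizes $\mu_B(q)$ over $B\in\mathcal B^*(p)$ whenever $q\in\mathcal M$ satisfies $P_B(q)=P_B(p)$ for all $B\in\mathcal B^*(p)$. A unique optimal action is always leading.

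PROPOSITION 2 **(Comparison of the Constants).** *For $p\in\mathcal M$, we have $\kappa^\sharp(p)\ge\kappa^*(p)$. Equality holds if $\mathcal M$ is learnable and a leading action exists. If $\mathcal M$ is convex and no leading action exists, then $\kappa^\sharp(p)=+\infty$.*

EXAMPLE 1. Take the network of Example EC.1 of BSV: two parallel arcs with scenario costs $(2,1)$ and $(1,3)$, budget $K=1$, and $\mathcal M=\Delta^1$. The empty action reveals the scenario, and the two blocking actions reveal nothing. At $p=(2/3,1/3)$ both blocking actions are optimal. One of them is optimal under every law, so $\kappa^*(p)=0$. Neither is leading, so $\kappa^\sharp(p)=+\infty$. Theorem 2 of BSV does give logarithmic regret at this law, but by Proposition 1 the policy it provides cannot be consistent over $\mathcal M$.

## 5. The Achievable Regret Profiles

### 5.1. An Exact Characterization

A policy has the same expected play counts at all members of an equivalence class. Its regret is therefore affine on each class of a learnable model. Our main theorem shows that this fact and Proposition 1 are the only obstructions. For a profile $f$, let
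$$\mathcal F_f(y):=\{B\in\mathcal B:\Delta_B(p)=0\text{ for all }p\in\mathcal M[y]\text{ with }f(p)<\infty\}.$$

THEOREM 1 **(Achievable Regret Profiles).** *Let $\mathcal M$ be definable. A consistent policy exists if and only if $\mathcal M$ is learnable. In that case, the following are equivalent for every definable $f:\mathcal M\to[0,+\infty]$.*

*(a) The profile $f$ is achievable.*

*(b) For every $y\in\mathcal Y$, all $p^1,\dots,p^n\in\mathcal M[y]$, and all positive weights $v_i$ summing to one,*
$$\kappa^\sharp\Big(\sum_{i=1}^nv_ip^i\Big)\le\sum_{i=1}^nv_if(p^i).\tag{3}$$

*(c) For every $y\in\mathcal Y$, some $x\in\mathcal X(y,\mathcal F_f(y))$ satisfies $g_x\le f$ on $\mathcal M[y]$.*

*In (b) it suffices to take $n\le d(y)+1$. Moreover, given any nondecreasing unbounded $h:\mathbb N\to[1,\infty)$, the policy in (a) can be chosen to have regret $O(h(T)\log T)$ at every law, including those with $f(p)=+\infty$.*

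COROLLARY 1 **(Attaining the Lower Bound).** *Let $\mathcal M$ be definable and learnable.*

*(i) For each $p\in\mathcal M$, some consistent policy has $\mathcal R^\pi(T,p)/\log T\to\kappa^\sharp(p)$.*

*(ii) If every gap is constant on every equivalence class, then one consistent policy has this limit at all $p\in\mathcal M$.*

*(iii) If $\mathcal M$ is convex, then such a policy exists if and only if $\kappa^\sharp$ is convex on every equivalence class.*

Under the hypotheses of Theorem 2 of BSV, every equivalence class is a single law, so part (ii) applies. The resulting policy has coefficient exactly $\kappa^*(p)$ whenever a leading action exists. At all other laws no consistent policy has logarithmic regret, and ours exceeds $\log T$ by an arbitrarily slowly growing factor.

REMARK 1. Komiyama et al. (2015) state their lower bound with a closure of the alternative set. Dong and Ma (2023) cap the allocation and pass to a limit. At degenerate laws these constructions can give a value above $\kappa^*$. The additional constraints come from sequences of alternatives, and consistency at each fixed law does not enforce them. Corollary 1(i) shows that $\kappa^\sharp$ is the correct constant at such laws too.

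REMARK 2. Finite support is not essential. The proofs use a law only through the vector $(P_B(p),\mu_B(p))_{B\in\mathcal B}$. They therefore apply to any class of cost laws with finite means for which the set of these vectors is definable, with $f$ a definable function of the vector.

### 5.2. The Verify-and-Commit Policy

**Plans.** A *plan* assigns to each $y\in\mathcal Y$ a set $\mathcal F(y)\subseteq\mathcal B$, a probability vector $\lambda(y)$ with support $\mathcal C(y)\subseteq\mathcal F(y)$, and allocations $x^C(y)\in\mathcal X_C(y,\mathcal F(y))$ for $C\in\mathcal C(y)$. We put $x^C(y)=0$ for other $C$, and $\bar x(y):=\sum_C\lambda_C(y)x^C(y)$.

The plan is *regular* if $\mathcal Y$ is the union of nonempty compact sets $\mathcal Y_1\subseteq\mathcal Y_2\subseteq\cdots$ such that its restriction to each $\mathcal Y_j$ is continuous. Here $\mathcal F$ and $\mathcal C$ are encoded by indicator vectors. Lemma EC.2 obtains a regular plan from condition (c), together with compact sets $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ whose union is $\mathcal M$.

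**Schedule.** For a stage $j\in\mathbb N$ and a number $W\ge1$, define the sampling weights
$$w_B^{j,W}(y,C):=\begin{cases}W,&B\in\mathcal F(y),\\(1+2/j)\,x^C_B(y)+1/j,&B\notin\mathcal F(y).\end{cases}$$
Stage $j$ is *valid for* $(W,\delta)$ if the following hold for all $y\in\mathcal Y_j$ and $C\in\mathcal C(y)$.

- **(V1)** $w_B^{j,W}(y,C)\le W$ for every $B$.
- **(V2)** If $y'\in\mathcal Y_j$ and $\|y'-y\|\le2\delta$, then $\mathcal F(y')=\mathcal F(y)$, $\mathcal C(y')=\mathcal C(y)$, $\|\lambda(y')-\lambda(y)\|\le1/j$, and $\|x^C(y')-x^C(y)\|\le1/j$.
- **(V3)** If $z=(z_B)_B$ is a family of path laws with $\|z-y\|\le3\delta$, and $q\in\mathcal M_j$ has $\Delta_C(q)\ge1/j$, then $\sum_Bw_B^{j,W}(y,C)\,D(z_B\|P_B(q))\ge1+1/j$.

In epoch $\ell$ we use $\delta_\ell:=\ell^{-1/8}$ and $W_\ell:=\min\{\ell,h(\lceil e^{\ell-1}\rceil)\}$. Let $j_\ell$ be the largest $j\le\sqrt\ell$ that is valid for $(W_\ell,\delta_\ell)$, or $1$ if there is none. The schedule does not depend on the unknown law.

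**Algorithm 1** Verify-and-Commit

Draw $U$ uniformly from $[0,1)$ once. For each action keep an estimation record and a separate verification record of observed paths. Both persist across epochs. In epoch $\ell=1,2,\dots$, set $j=j_\ell$ and proceed as follows.

1. *Estimate.* Play each action until its estimation record holds $\lceil\sqrt\ell\rceil$ paths. Let $\hat y$ be a point of $\mathcal Y_j$ nearest to the empirical frequencies.
2. *Select.* Split $[0,1)$, in a fixed order of actions, into intervals of lengths $\lambda_B(\hat y)$. Let $C$ be the action whose interval contains $U$.
3. *Verify.* Play each $B$ until its verification record holds at least $n_B^\ell:=\lceil\ell\,w_B^{j,W_\ell}(\hat y,C)\rceil$ paths. Let $z_B$ be the frequencies of the first $n_B^\ell$ of them.
4. *Recover.* If $\|z-\hat y\|>3\delta_\ell$, play every action $\ell^2$ more times. Let $\tilde y$ be a point of $\mathcal Y_j$ nearest to the frequencies in this fresh sample, and replace $C$ by the first member of $\mathcal C(\tilde y)$.
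5. *Commit.* Play $C$ for $\lceil e^\ell\rceil$ periods.

The policy estimates only the signature. Its internal randomization can be written in the history-dependent form used by BSV by conditioning $U$ on the observed history.

PROPOSITION 3 **(Regret of Verify-and-Commit).** *Fix a regular plan and compact sets $\mathcal M_j$ increasing to $\mathcal M$. At every $p\in\mathcal M$, Algorithm 1 has regret $O(h(T)\log T)$ and also $O(\log^2T)$, so it is consistent. If $y=y(p)$ and $\mathcal F(y)\subseteq\mathcal B^*(p)$, then*
$$\lim_{T\to\infty}\frac{\mathcal R(T,p)}{\log T}=g_{\bar x(y)}(p).$$

## 6. The Price of Unobserved Costs

Call an action *informative* if its path law is not constant over $\mathcal M$. The uncertainty about the cost of probing on the class $\mathcal M[y]$ is measured by
$$\gamma(y):=\inf\{\gamma\ge1:\Delta_B(p)\le\gamma\,\Delta_B(p')\text{ for all }p,p'\in\mathcal M[y]\text{ and all informative }B\}.$$

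THEOREM 2 **(Sharp Price of Unobserved Costs).**

*(i) If $\mathcal M$ is definable and learnable, then one consistent policy satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R^\pi(T,p)}{\log T}\le\frac{1+d(y)\gamma(y)}{1+d(y)}\,\kappa^\sharp(p)$$
*for every $y\in\mathcal Y$ with $\gamma(y)<\infty$ and every $p\in\mathcal M[y]$.*

*(ii) Fix an integer $d\ge1$ and a real $\gamma>1$. There is a network with $2d+4$ parallel arcs and $d+2$ scenarios for which the full simplex is learnable, and a signature $y$ with $d(y)=d$ and $\gamma(y)=\gamma$, with the following properties. Throughout $\mathcal M[y]$, the optimal action is unique and $0<\kappa^*=\kappa^\sharp<\infty$. For every consistent policy, some $p\in\mathcal M[y]$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R^\pi(T,p)}{\log T}\ge\frac{1+d\gamma}{1+d}\,\kappa^*(p).$$

**The Instance.** Table 2 shows the network for $d=1$ and $\gamma=5$. The budget is five, and ties go to the leftmost open arc.

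**Table 2** Arc costs in the six-arc instance.

| Scenario | $a_-$ | $a_1'$ | $a_1$ | $a_2'$ | $a_2$ | $a_+$ |
|---|---|---|---|---|---|---|
| 0 | 23 | 13 | 12 | 3 | 2 | 0 |
| 1 | 0 | 10 | 10 | 12 | 12 | 24 |
| 2 | 0 | 2 | 2 | 20 | 20 | 24 |

Leaving two or more arcs open reveals whether scenario 0 occurred, and nothing separates scenarios 1 and 2. When $p_0=1/2$, it is optimal to leave only $a_+$ open, but the leader must probe to confirm this. Leaving $\{a_1',a_1\}$ open has gap 1 under $(1/2,1/2,0)$ and gap 5 under $(1/2,0,1/2)$. For $\{a_2',a_2\}$ the gaps are reversed. The lower bound charges one unit per probe at each law, whereas every policy pays at least three units per probe on average over the two.

## 7. Concluding Remarks

Theorem 1 closes the gap between necessary and sufficient conditions for logarithmic regret under path-only feedback, including the leading constant. An adaptive policy attains the pointwise optimum when routes determine the gaps, even if they do not determine the cost law. Otherwise no uniformly optimal policy need exist, and Theorem 2 gives the exact worst-case loss.

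These results are asymptotic. The plan comes from a selection theorem, and the stages $j_\ell$ may grow very slowly, so we claim neither computational efficiency nor good performance at short horizons. Attaining the same profiles with explicit finite-horizon bounds remains open.

## References

Bartók G, Foster DP, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4):967–997.

Borrero JS, Prokopyev OA, Sauré D (2016) Sequential shortest path interdiction with incomplete information. *Decision Analysis* 13(1):68–98.

Borrero JS, Sauré D, Trigo N (2025) Optimal sequential stochastic shortest path interdiction. *European Journal of Operational Research* 326(3):641–655.

Borrero JS, Sauré D, Vidal-Romero I (BSV) Stochastic shortest path interdiction with path-only feedback. Manuscript.

Combes R, Magureanu S, Proutiere A (2017) Minimal exploration in structured stochastic bandits. *NeurIPS*. arXiv:1711.00400.

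Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley).

Degenne R, Koolen WM (2019) Pure exploration with multiple correct answers. *NeurIPS*. arXiv:1902.03475.

Dembo A, Peres Y (1994) A topological criterion for hypothesis testing. *Annals of Statistics* 22(1):106–117.

Dong K, Ma T (2023) Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*. arXiv:2206.02326.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35(3):715–743.

Komiyama J, Honda J, Nakagawa H (2015) Regret lower bound and optimal algorithm in finite stochastic partial monitoring. *NeurIPS*. arXiv:1509.09011.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1):4–22.

Lattimore T, Szepesvári C (2017) The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

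Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

van den Dries L (1998) *Tame Topology and O-minimal Structures* (Cambridge University Press).

Van Parys B, Golrezaei N (2024) Optimal learning for structured bandits. *Management Science*. arXiv:2007.07302.

Wagenmaker A, Foster DJ (2023) Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*. arXiv:2304.12466.

Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9(4):1051–1094.

Xu L, Ma G, Weng P, Xia Z (2026) Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963.

# Electronic Companion: Proofs

## Appendix A: Proofs for the Lower Bound

We first record some elementary properties of the allocation sets.

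LEMMA EC.1 **(Allocation Sets).** *Fix $y\in\mathcal Y$ and $\mathcal F\subseteq\mathcal B$.*

*(i) The set $\mathcal X(y,\mathcal F)$ is closed and convex. It is also upward closed, meaning that increasing coordinates outside $\mathcal F$ preserves membership.*

*(ii) If $\mathcal X_C(y,\mathcal F)\ne\emptyset$, then $C$ is optimal throughout $\mathcal M[y]$. Conversely, any such action has $\mathcal X_C(y,\mathcal B)=\{0\}$.*

*(iii) If $x\in\mathcal X(y,\mathcal F)$, $y(p)=y$, and $\mathcal F\subseteq\mathcal B^*(p)$, then $\kappa^\sharp(p)\le g_x(p)$.*

*(iv) If $\mathcal M$ is learnable, then every gap is affine on $\operatorname{conv}\mathcal M[y]$.*

*Proof.* (i) Each $\mathcal X_C$ is closed, convex, and upward closed. The convex hull inherits the last two properties. Suppose $\sum_C\lambda_C^nx^{C,n}\to x$, where $\lambda^n$ is a probability vector and $x^{C,n}\in\mathcal X_C$. Pass to a subsequence along which $\lambda^n\to\lambda$. If $\lambda_C>0$, nonnegativity makes $x^{C,n}$ bounded, so we may assume that it converges to some $x^C\in\mathcal X_C$. Then $x\ge\sum_{C:\lambda_C>0}\lambda_Cx^C$, and upward closure gives $x\in\mathcal X$.

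(ii) A law $q\in\mathcal M[y]$ under which $C$ is suboptimal belongs to $\mathcal Q_C(y,\mathcal F)$ and imposes the constraint $0\ge1$. If no such law exists, then $\mathcal Q_C(y,\mathcal B)=\emptyset$.

(iii) For $C\in\mathcal F$, every $q\in\mathcal Q_C(y,\mathcal B^*(p))$ belongs to $\mathcal Q_C(y,\mathcal F)$ and has $I_B(y,q)=0$ on $\mathcal B^*(p)$. Setting the coordinates in $\mathcal B^*(p)$ to zero therefore maps $\mathcal X_C(y,\mathcal F)$ into $\mathcal X_C(y,\mathcal B^*(p))$. This map is linear and preserves $g_x(p)$.

(iv) An action $C$ that is optimal throughout the class is optimal on its convex hull. There $\Delta_B=\mu_C-\mu_B$. ∎

*Proof of Proposition 1.* We apply a change of measure to the joint law of the most played action and the play counts.

*Step 1 (A Weak Limit).* Let $C_n$ be the most played action through period $T_n$, with ties broken in a fixed order. Put $\xi_B^n:=\tau(B,T_n)/\log T_n$ for $B\notin\mathcal F$, and $\xi_B^n:=0$ otherwise. These nonnegative vectors have bounded means, so they are tight. Along a subsequence, $(C_n,\xi^n)$ converges in distribution under $\mathbb P_y$ to some $(C_\infty,\xi)$. Fatou's lemma gives $\mathbb E[\xi]\le x$. For $B\notin\mathcal F$,
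$$\mathbb P_y(C_n=B)\le|\mathcal B|\,\mathbb E_y[\tau(B,T_n)]/T_n\to0,$$
so $C_\infty\in\mathcal F$ almost surely.

*Step 2 (Change of Measure).* Fix $C\in\mathcal F$, $q\in\mathcal Q_C(y,\mathcal F)$, and $\eta\in(0,1/2)$. Write $I:=(I_B(y,q))_B$. The policy terms cancel in the likelihood ratio of the history, whose logarithm is
$$\Lambda_n:=\sum_{t\le T_n}\log\frac{y_{B^t}(S^t)}{P_{B^t}(q)(S^t)}.$$
Under $\mathbb P_y$ the summands are bounded, vanish when $B^t\in\mathcal F$, and have mean $I_{B^t}$ given the past and $B^t$. Thus $\Lambda_n-(\xi^n\cdot I)\log T_n$ is a sum of martingale differences with variance
$$O\Big(\sum_{B\notin\mathcal F}\mathbb E_y[\tau(B,T_n)]\Big)=O(\log T_n).$$
By Chebyshev's inequality, it exceeds $\eta\log T_n$ with probability $o(1)$. For the event $E_n:=\{C_n=C,\ \xi^n\cdot I<1-2\eta\}$, it follows that
$$\mathbb P_y(E_n)\le\mathbb P_y\big(E_n,\ \Lambda_n\le(1-\eta)\log T_n\big)+o(1)\le T_n^{1-\eta}\,\mathbb P_q(C_n=C)+o(1).$$
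Markov's inequality and consistency under $q$ give
$$\mathbb P_q(C_n=C)\le\frac{|\mathcal B|\,\mathcal R^\pi(T_n,q)}{T_n\Delta_C(q)}=o(T_n^{\eta-1}).$$
Hence $\mathbb P_y(E_n)\to0$. The portmanteau theorem for open sets yields $\mathbb P(C_\infty=C,\ \xi\cdot I<1-2\eta)=0$.

*Step 3 (Averaging).* Apply Step 2 to all rational $\eta\in(0,1/2)$ and to a countable dense subset of the information vectors of $\mathcal Q_C(y,\mathcal F)$. This shows that $\xi\in\mathcal X_C(y,\mathcal F)$ almost surely on $\{C_\infty=C\}$. That set is closed and convex, so it contains $\mathbb E[\xi\mid C_\infty=C]$ whenever the conditioning event has positive probability. Therefore $\mathbb E[\xi]\in\mathcal X(y,\mathcal F)$, and upward closure gives $x\in\mathcal X(y,\mathcal F)$.

For the regret bound, suppose the limit inferior is finite and take a sequence attaining it. The normalized expected counts of the actions outside $\mathcal B^*(p)$ are bounded along this sequence. Pass to a convergent subsequence and apply the first part with $\mathcal F=\mathcal B^*(p)$. ∎

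*Proof of Proposition 2.* Let $y=y(p)$ and $\mathcal F=\mathcal B^*(p)$. For each $C\in\mathcal F$ we have $\mathcal Q(p)\subseteq\mathcal Q_C(y,\mathcal F)$. The convex feasible set of (1) thus contains $\mathcal X(y,\mathcal F)$, and $\kappa^\sharp(p)\ge\kappa^*(p)$.

Suppose $C$ is leading and $q\in\mathcal Q_C(y,\mathcal F)$. Under $q$, no member of $\mathcal F$ is better than the suboptimal action $C$, so $\mathcal B^*(q)\cap\mathcal F=\emptyset$. Learnability then forces $q\notin\mathcal M[y]$. Hence $\mathcal Q_C(y,\mathcal F)=\mathcal Q(p)$, and the constants agree.

Finally, suppose $\mathcal M$ is convex and $C\in\mathcal F$ is not leading. Choose $q\in\mathcal M$ that has the same path laws as $p$ on $\mathcal F$, and $B\in\mathcal F$ with $\mu_B(q)>\mu_C(q)$. For $\theta\in(0,1)$, the law $q_\theta:=(1-\theta)p+\theta q$ has $\mu_B(q_\theta)>\mu_C(q_\theta)$, and all its information numbers are at most $-\log(1-\theta)$. It therefore belongs to $\mathcal Q_C(y,\mathcal F)$. Letting $\theta\downarrow0$ shows that $\mathcal X_C(y,\mathcal F)=\emptyset$. If no action is leading, this holds for every $C\in\mathcal F$. ∎

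## Appendix B: Proofs for the Policy and the Characterization

The real field with exponentiation is o-minimal (Wilkie 1996). We use two consequences (van den Dries 1998, Chapters 3 and 6).

- *Definable choice.* A definable family of nonempty sets admits a definable selection.
- *Cell decomposition.* The domain of a definable map has a finite partition into locally closed sets, on each of which the map is continuous.

LEMMA EC.2 **(Existence of a Regular Plan).** *Let $\mathcal M$ and $f$ be definable, and suppose condition (c) of Theorem 1 holds. Then there is a regular plan with $\mathcal F(y)=\mathcal F_f(y)$ and $g_{\bar x(y)}\le f$ on $\mathcal M[y]$ for every $y$. Moreover, $\mathcal M$ is an increasing union of compact sets.*

*Proof.* Since each $\mathcal X_C$ is convex, every point of $\mathcal X$ is a convex combination that uses at most one point of each $\mathcal X_C$. By (c), the set of plan values at $y$ with the two stated properties is nonempty. This family of sets is definable, so it has a definable selection.

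Partition $\mathcal Y$ into finitely many locally closed pieces on which the selection is continuous. A locally closed subset of Euclidean space is an increasing union of compact sets. Let $\mathcal Y_j$ be the union of the $j$th compact sets of the pieces, discarding any initial empty terms. These finitely many compact sets are disjoint, hence at positive distance from each other, so the selection is continuous on $\mathcal Y_j$. The same decomposition applied to $\mathcal M$ gives the sets $\mathcal M_j$. ∎

LEMMA EC.3 **(Every Stage Becomes Valid).** *Each fixed $j$ is valid for $(W_\ell,\delta_\ell)$ for all large $\ell$. Hence $j_\ell\to\infty$, and $j_\ell$ is valid for all large $\ell$.*

*Proof.* We have $W_\ell\to\infty$ and $\delta_\ell\to0$. The plan is bounded and uniformly continuous on $\mathcal Y_j$, which gives (V1) and (V2).

Suppose (V3) fails for infinitely many $\ell$, with witnesses $(y^\ell,C^\ell,z^\ell,q^\ell)$. Along a subsequence, $C^\ell=C$ is fixed, $y^\ell\to y\in\mathcal Y_j$, and $q^\ell\to q\in\mathcal M_j$. Then $z^\ell\to y$ and $\Delta_C(q)\ge1/j$. By continuity of the plan, $C\in\mathcal C(y)$, $x^C(y^\ell)\to x^C(y)$, and eventually $\mathcal F(y^\ell)=\mathcal F(y)$.

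The weighted sums in (V3) are less than $1+1/j\le2$. Their weights equal $W_\ell$ on $\mathcal F(y)$ and are at least $1/j$ elsewhere. Joint lower semicontinuity of relative entropy gives $I_B(y,q)=0$ on $\mathcal F(y)$ and $I_B(y,q)\le2j$ elsewhere. Thus $q\in\mathcal Q_C(y,\mathcal F(y))$. By lower semicontinuity again, the limit inferior of the weighted sums is at least
$$(1+2/j)\sum_Bx_B^C(y)I_B(y,q)\ge1+2/j,$$
a contradiction. ∎

*Proof of Proposition 3.* Fix $p\in\mathcal M$, and let $y=y(p)$ and $s:=\sum_B|\mathcal S_B|$. The algorithm decides how an observation will be used before it plays. We may therefore generate all records and recovery samples in advance, as independent i.i.d. sequences that are also independent of $U$.

By Lemma EC.3, there is a deterministic $\ell_0$ such that, for $\ell\ge\ell_0$, the stage $j=j_\ell$ is valid, $p\in\mathcal M_j$, $y\in\mathcal Y_j$, and every positive gap at $p$ is at least $1/j$. The earlier epochs have deterministically bounded total length. For $\ell\ge\ell_0$, (V1) and $j\le\sqrt\ell$ give
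$$\sqrt\ell\le n_B^\ell\le\lceil\ell W_\ell\rceil\le\ell^2.\tag{EC.1}$$
We consider only these epochs below.

*Step 1 (Recovery Is Rare).* Let $G_\ell$ be the event that the estimation frequencies are within $\delta_\ell$ of $y$. Hoeffding's inequality gives
$$\mathbb P(G_\ell^c)\le\varepsilon_\ell:=2s\exp(-2\ell^{1/4}).$$
On $G_\ell$ we have $\|\hat y-y\|\le2\delta_\ell$, because $y\in\mathcal Y_j$.

Condition on $U$ and the estimation records. This fixes $\hat y$, the selected action, and the sample sizes, and leaves the verification records i.i.d. By (EC.1) and Hoeffding's inequality, $\|z-y\|>\delta_\ell$ has conditional probability at most $\varepsilon_\ell$. Recovery thus occurs with probability at most $2\varepsilon_\ell$. The expected total number of recovery plays is at most $\sum_\ell2|\mathcal B|\ell^2\varepsilon_\ell<\infty$.

*Step 2 (Commitments Have Bounded Regret).* Under the same conditioning, suppose the selected action $C$ is suboptimal under $p$. Apply (V3) at $(\hat y,C)$ with $q=p$. Every value of $z$ that avoids recovery satisfies
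$$\sum_Bn_B^\ell D(z_B\|y_B)\ge\ell(1+1/j)\ge\ell+\sqrt\ell.$$
By the method of types (Cover and Thomas 2006, Section 11.1), $z$ takes at most $(\ell^2+1)^s$ values, and each value has probability at most $\exp(-\sum_Bn_B^\ell D(z_B\|y_B))$. A suboptimal commitment without recovery therefore has probability at most $(\ell^2+1)^se^{-\ell-\sqrt\ell}$.

The recovery frequencies are within $\delta_\ell$ of $y$ except with probability $2s\exp(-2\ell^{7/4})$. When they are, $\|\tilde y-y\|\le2\delta_\ell$, so (V2) gives $\mathcal C(\tilde y)=\mathcal C(y)$. All members of this set are optimal under $p$ by Lemma EC.1(ii). The expected number of suboptimal commitment plays is thus at most
$$\sum_\ell\lceil e^\ell\rceil\Big[(\ell^2+1)^se^{-\ell-\sqrt\ell}+2s\,e^{-2\ell^{7/4}}\Big]<\infty.$$

*Step 3 (Verification Counts).* Fix $B\notin\mathcal F(y)$. Since records are reused, the number of verification plays of $B$ through epoch $L$ is $V_B(L):=\max_{\ell\le L}n_B^\ell$.

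By the Borel–Cantelli lemma, almost surely $G_\ell$ holds for all large $\ell$. Condition (V2) and $j_\ell\to\infty$ then show that the plan at $\hat y$ converges to the plan at $y$. Let $C_U$ be the action that $U$ selects under $\lambda(y)$. It has law $\lambda(y)$. Almost surely $U$ is not an endpoint of the limiting intervals, so the selected action equals $C_U$ in all late epochs. Consequently $n_B^\ell/\ell\to x_B^{C_U}(y)$, and hence $V_B(L)/L\to x_B^{C_U}(y)$ almost surely.

On $G_\ell$, (V2) bounds $n_B^\ell/\ell$ by a constant. On $G_\ell^c$, (EC.1) bounds it by $\ell$. For a deterministic constant $\beta$, we therefore have
$$\sup_L\frac{V_B(L)}L\le\beta+\sum_{\ell\ge\ell_0}\ell\,\mathbb 1\{G_\ell^c\},$$
and the right side is integrable. Dominated convergence gives
$$\mathbb E[V_B(L)]/L\to\bar x_B(y).\tag{EC.2}$$

*Step 4 (From Epochs to Periods).* The length of epoch $\ell$ lies between $\lceil e^\ell\rceil$ and $\lceil e^\ell\rceil+O(\ell^2)$, with a deterministic implied constant. There is thus a constant $\beta'$ such that, by period $T$, all epochs $\ell\le\log T-\beta'$ have ended and no epoch $\ell>\log T+1$ has begun.

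By (EC.2) and monotonicity of $V_B$, each $B\notin\mathcal F(y)$ has $(\bar x_B(y)+o(1))\log T$ expected verification plays through period $T$. Any epoch that has begun satisfies $\lceil e^{\ell-1}\rceil\le T$, so $W_\ell\le\min\{\log T+1,h(T)\}$. By (EC.1), each $B\in\mathcal F(y)$ has $O(\min\{\log T,h(T)\}\log T)$ verification plays. These cost nothing if $\mathcal F(y)\subseteq\mathcal B^*(p)$.

Estimation uses $O(\sqrt{\log T})$ plays, and Steps 1 and 2 bound the remaining regret by a constant. Weighting the counts by the gaps proves all the claims. ∎

*Proof of Theorem 1.* We treat existence first, then the four implications, and finally the bound on $n$.

*Step 1 (Existence of a Consistent Policy).* If a consistent policy exists, Proposition 1 with $\mathcal F=\mathcal B$ shows that $\mathcal X(y,\mathcal B)\ne\emptyset$ for every $y$. Lemma EC.1(ii) then gives learnability. Conversely, if $\mathcal M$ is learnable, the same lemma shows that $f\equiv+\infty$ satisfies (c). Lemma EC.2 and Proposition 3 supply a consistent policy.

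*Step 2 ((a) Implies (c)).* Fix $y$ and a policy achieving $f$. Each $B\notin\mathcal F_f(y)$ has a positive gap at some $p\in\mathcal M[y]$ with $f(p)<\infty$. Hence $\mathbb E_y[\tau(B,T)]/\log T$ is bounded. Take a sequence along which all these ratios converge. By Proposition 1, the limit $x$, extended by zero, lies in $\mathcal X(y,\mathcal F_f(y))$. For every $p\in\mathcal M[y]$, it satisfies $g_x(p)\le\limsup_T\mathcal R^\pi(T,p)/\log T\le f(p)$.

*Step 3 ((c) Implies (a)).* Run Algorithm 1 with the plan of Lemma EC.2. If $f(p)<\infty$ and $y=y(p)$, then $\mathcal F_f(y)\subseteq\mathcal B^*(p)$. Proposition 3 gives the coefficient $g_{\bar x(y)}(p)\le f(p)$. It also gives consistency and the $O(h(T)\log T)$ bound.

*Step 4 ((c) Implies (b)).* We may assume that all $f(p^i)$ are finite. Let $\bar p:=\sum_iv_ip^i$. Lemma EC.1(iv) gives $\mathcal F_f(y)\subseteq\mathcal B^*(\bar p)$. With $x$ from (c), Lemma EC.1(iii) yields
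$$\kappa^\sharp(\bar p)\le g_x(\bar p)=\sum_iv_ig_x(p^i)\le\sum_iv_if(p^i).$$

*Step 5 ((b) Implies (c)).* Fix $y$. Write $\mathcal F=\mathcal F_f(y)$, $\mathcal X=\mathcal X(y,\mathcal F)$, and $\mathcal G=\{p\in\mathcal M[y]:f(p)<\infty\}$. If $\mathcal G$ is empty, then $\mathcal F=\mathcal B$, and $x=0$ works by learnability. Otherwise choose a finite nonempty $\mathcal G_0\subseteq\mathcal G$ that contains, for each $B\notin\mathcal F$, a law at which $B$ has a positive gap.

Let $\{p^1,\dots,p^n\}\subseteq\mathcal G$ contain $\mathcal G_0$. Every mixture of these laws with positive weights has optimal set exactly $\mathcal F$. By (3),
$$\inf_{x\in\mathcal X}\sum_iv_ig_x(p^i)\le\sum_iv_if(p^i)\qquad\text{for all }v\in(0,\infty)^n.\tag{EC.3}$$
In particular, $\mathcal X\ne\emptyset$. Define
$$Z:=\{u\in\mathbb R^n:\text{some }x\in\mathcal X\text{ has }g_x(p^i)\le u_i\text{ for all }i\}.$$
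This set is convex, upward closed, and contained in $\mathbb R_+^n$. It is also closed, because $\mathcal X$ is closed and a bound on $g_x$ over $\mathcal G_0$ bounds $x$.

Suppose $(f(p^i))_i\notin Z$. Strict separation gives $v$ with $\sum_iv_if(p^i)<\inf_{u\in Z}v\cdot u$, and upward closure forces $v\ge0$. Adding a small positive constant to each $v_i$ preserves the strict inequality, since it cannot decrease the right side. This contradicts (EC.3).

Thus the compact sets $\{x\in\mathcal X:g_x\le f\text{ on }\mathcal G_0\cup\{p\}\}$, for $p\in\mathcal G$, have the finite intersection property. Any point of their intersection satisfies (c).

*Step 6 (Size of the Mixtures).* Consider a mixture $\bar p$ as in (3), with all $f(p^i)$ finite. Minimize $\sum_iu_if(p^i)$ over probability vectors $u$ such that $\sum_iu_i\Delta_B(p^i)=\Delta_B(\bar p)$ for all $B$. The weights $v$ are feasible. The equality constraints, including normalization, have rank at most $d(y)+1$. Some minimizer therefore has at most $d(y)+1$ positive entries. Its mixture has the same signature and gaps as $\bar p$, hence the same value of $\kappa^\sharp$. Inequality (3) for this mixture implies (3) for $\bar p$. ∎

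*Proof of Corollary 1.* For (i), let $f$ equal $\kappa^\sharp(p)$ at $p$ and $+\infty$ elsewhere. Then (3) holds trivially. For (ii) and (iii), take $f=\kappa^\sharp$. In (ii), all laws in the convex hull of a class share their signature and gaps, so (3) holds with equality. In (iii), inequality (3) is the definition of convexity on each class. In all three cases, Proposition 1 turns the upper bound into a limit. ∎

## Appendix C: Proof of the Sharp Price

*Proof of Theorem 2(i).* Let $\rho(y):=(1+d(y)\gamma(y))/(1+d(y))$. Define $f=\rho(y)\kappa^\sharp$ on the classes with $\gamma(y)<\infty$, and $f=+\infty$ on the others. This profile is definable, so it suffices to verify (3).

Fix $y$ with $\gamma:=\gamma(y)<\infty$, and write $d=d(y)$ and $\rho=\rho(y)$. Take a mixture $\bar p=\sum_{i=1}^nv_ip^i$ of members of $\mathcal M[y]$ with $n\le d+1$. We may assume that every $\kappa_i:=\kappa^\sharp(p^i)$ is finite.

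*Step 1 (Transferring an Allocation).* The infimum defining $\kappa_i$ is attained, because the feasible set is closed and the actions outside $\mathcal B^*(p^i)$ have positive gaps. Let $x^i$ be obtained from a minimizer by setting its uninformative coordinates to zero. We claim that $x^i\in\mathcal X(y,\mathcal B^*(\bar p))$.

Since $\gamma<\infty$, an informative action is optimal either everywhere or nowhere on the class. Hence $\mathcal B^*(p^i)$ and $\mathcal B^*(\bar p)$ contain the same informative actions. An uninformative action has $I_B(y,q)=0$ for all $q\in\mathcal M$. If $\mathcal X_C(y,\mathcal B^*(p^i))$ is nonempty, Lemma EC.1(ii) gives $C\in\mathcal B^*(\bar p)$, and the preceding two facts give
$$\mathcal Q_C(y,\mathcal B^*(p^i))=\mathcal Q_C(y,\mathcal B^*(\bar p)).$$
Setting the uninformative coordinates to zero thus maps $\mathcal X_C(y,\mathcal B^*(p^i))$ into $\mathcal X_C(y,\mathcal B^*(\bar p))$. The claim follows by linearity.

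*Step 2 (The Mixture Inequality).* We have $g_{x^i}(p^i)\le\kappa_i$. Since $x^i$ uses only informative actions, $g_{x^i}(p^k)\le\gamma\kappa_i$ for every $k$. Therefore
$$\kappa^\sharp(\bar p)\le g_{x^i}(\bar p)\le\kappa_i\big(\gamma-(\gamma-1)v_i\big),\qquad i=1,\dots,n.$$
The function $\varphi(v):=v/(\gamma-(\gamma-1)v)$ is convex on $[0,1]$. By Jensen's inequality,
$$\sum_iv_i\kappa_i\ge\kappa^\sharp(\bar p)\sum_i\varphi(v_i)\ge\frac{\kappa^\sharp(\bar p)}{\gamma-(\gamma-1)/n}\ge\frac{\kappa^\sharp(\bar p)}{\rho}.$$
The last step uses $n\le d+1$ and $\rho=\gamma-(\gamma-1)/(d+1)$. This proves (3). ∎

*Proof of Theorem 2(ii).* Put $n:=d+1$, $N:=2\gamma n+3$, and $\rho:=(1+d\gamma)/(1+d)$.

*Step 1 (The Network).* Take $2n+2$ parallel arcs in the order $a_-,a_1',a_1,\dots,a_n',a_n,a_+$, with ties going to the earliest open arc. Let $K=2n+1$, so that any nonempty set of arcs can be left open. The scenarios are $0,1,\dots,n$, the model class is the full simplex, and the costs are as follows.

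| Arc | Scenario $0$ | Scenario $k\ge1$ |
|---|---|---|
| $a_-$ | $N$ | $0$ |
| $a_i'$ | $2\gamma(n-i)+3$ | $2\gamma i-2(\gamma-1)\mathbb 1\{k\ne i\}$ |
| $a_i$ | $2\gamma(n-i)+2$ | $2\gamma i-2(\gamma-1)\mathbb 1\{k\ne i\}$ |
| $a_+$ | $0$ | $N+1$ |

Costs strictly decrease along the order in scenario 0, and they are nondecreasing in every other scenario. The evader thus takes the last open arc in scenario 0 and the first open arc otherwise. An action is informative exactly when it leaves at least two arcs open, and it then reveals only whether scenario 0 occurred. The equivalence classes are the level sets of $q_0$.

*Step 2 (Learnability).* Arcs $a_i'$ and $a_i$ cost at most $N-2\gamma i$ in scenario 0 and at most $2\gamma i$ otherwise. With $\theta=2\gamma i/N$, their cost in each scenario is at most $\theta$ times that of $a_+$ plus $1-\theta$ times that of $a_-$. The payoff of an action never exceeds the cost of any open arc. The optimal value is therefore
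$$\max\{(N+1)(1-q_0),\ Nq_0\},$$
attained by leaving only $a_+$ or only $a_-$ open. Which of these is optimal depends only on $q_0$, so the model is learnable.

*Step 3 (The Class $p_0=1/2$).* Let $y$ be the signature of this class. Leaving only $a_+$ open has value $(N+1)/2=\gamma n+2$, and every other action has value at most $N/2$. The optimal action is thus unique, and $\kappa^\sharp=\kappa^*$ by Proposition 2.

The set $\mathcal Q(p)$ consists of the laws with $t^*<q_0<1$, where $t^*:=(N+1)/(2N+1)$. Put $J:=D((\frac12,\frac12)\|(t^*,1-t^*))>0$. The constraints of (1) say that the informative actions receive total weight at least $1/J$. Hence
$$\kappa^*(p)=\frac1J\min_{B\text{ informative}}\Delta_B(p).\tag{EC.4}$$

Consider an informative action. If its first open arc is $a_-$, its last open arc costs at most $2\gamma(n-1)+3$ in scenario 0. Its gap is then constant on the class and at least $\gamma+1/2$. If its first open arc is $a_i'$ or $a_i$, its last open arc costs at most $2\gamma(n-i)+2$ in scenario 0. Its gap is then
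$$\alpha+(\gamma-1)(1-2p_i)$$
for a constant $\alpha\ge1$, with $\alpha=1$ when the open set is $\{a_i',a_i\}$. Since $2p_i$ ranges over $[0,1]$, we get $\gamma(y)=\gamma$. The gap vector is an injective affine function of $(p_1,\dots,p_n)$ on the class, so $d(y)=n-1=d$.

*Step 4 (Averaging over Equivalent Laws).* Let $p^i$ put mass $1/2$ on each of the scenarios $0$ and $i$, and let $\bar p:=\frac1n\sum_ip^i$. By (EC.4),
$$\kappa^*(p^i)=\frac1J,\qquad\kappa^*(\bar p)=\frac{1+(\gamma-1)(1-1/n)}J=\frac\rho J.$$
Regret is affine on the class. For every consistent policy, Proposition 1 at $\bar p$ gives
$$\liminf_{T\to\infty}\frac1n\sum_{i=1}^n\frac{\mathcal R^\pi(T,p^i)}{\log T}\ge\frac\rho J.$$
Thus some $i$ has $\limsup_T\mathcal R^\pi(T,p^i)/\log T\ge\rho/J=\rho\,\kappa^*(p^i)$. ∎
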